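# Characterizing QAPs That a Fixed RLT Level Solves for All Linear Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

If a quadratic assignment problem (QAP) is linearizable, then the level-1 reformulation-linearization-technique (RLT) relaxation gives its optimal value, no matter how the linear costs are changed. We ask which other quadratic costs have this property at some fixed level. For a non-linearizable QAP of size $n\ge4$ with arbitrary real quadratic costs, let $\rho$ be the least level that is exact for all linear costs. Let $\tau$ be the least number of facilities and locations that meet every quadratic term, once a linearizable function has been subtracted. We prove that $\rho\le\tau\le(2\rho)^a$ for an absolute constant $a$. Thus a fixed level solves a family of quadratic costs for all linear costs if and only if $\tau$ is bounded on that family. For integer quadratic costs of magnitude at most $\Delta$, the corresponding level $\rho^+$ of the semidefinite (Lasserre) strengthening satisfies $\rho^+\le\tau\le(2\rho^++\log_2\Delta)^a$. Exactness is required for minimization only, so the lower bounds apply even to concave costs that have a compact linear formulation.

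**Key Words:** quadratic assignment problem, linearizable, RLT, Lasserre hierarchy

## 1 Introduction

The quadratic assignment problem (QAP) places $n$ facilities on $n$ locations by solving

$$\text{P: minimize}\Big\{\sum_{i,j}c_{ij}x_{ij}+q(x):x\in\boldsymbol X,\ x\text{ binary}\Big\},\qquad q(x)=\sum_{i,j}\sum_{k\ne i}\sum_{\ell\ne j}C_{ijk\ell}x_{ij}x_{k\ell},$$

where $\boldsymbol X$ is the set of doubly stochastic matrices. The array $C$, and the function $q$, are *linearizable* if $q$ agrees with an affine function at all feasible solutions. Characterizations and recognition algorithms appear in [6, 12, 18].

Building on [2], Waddell and Adams [21] showed that linearizability is equivalent to the boundedness of a weakened level-1 reformulation-linearization-technique (RLT) relaxation. They observed that the full level-1 relaxation [1] also solves some non-linearizable instances, and conjectured that the higher levels of [20] will reveal further solvable cases.

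Linearizability is a condition on $C$ alone, and so it survives any change to the linear costs $c$. This feature matters when assignments are forbidden during branching, or when side constraints are dualized. It suggests the following question. *For which arrays $C$ is a given RLT level exact for every $c$?*

Without the assignment constraints, many objectives that are far from linear qualify. Level 1 is exact for all linear terms precisely when each cycle of the interaction graph has an even number of positive edges [4, 17], and this includes every submodular quadratic. Larger families for level 2 are given in [22]. The paper [5] relates the levels to treewidth for structurally restricted valued constraint problems. We know of no earlier characterization, at any level, for a prescribed array $C$ over the assignment set.

The contribution of this paper is to show that closeness to linearizability is the only source of such exactness for the QAP. Theorem 4.1 states, for $n\ge4$, that the required level is polynomially equivalent to the number of facilities and locations responsible for the failure of linearizability. It makes no assumption on the signs or magnitudes of the coefficients. Theorem 4.2 extends the result to the Lasserre hierarchy [13] for integer coefficients, with a logarithmic dependence on their magnitude. Neither theorem can be deduced from a lower bound on formulation size, because both apply to objectives that are minimized, for all $c$, by a single linear program of polynomial size.

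Our approach is to use linear costs to confine Problem P to a face of $\boldsymbol X$ on which the relaxation fails. We show that an array far from linearizable produces one of three patterns of interaction among long alternating cycles, and we construct a suitable face for each pattern.

Section 2 states the relaxations, proves the upper bound on the level, and gives a roadmap for the lower bound. Section 3 follows the roadmap. Section 4 proves the main results, and Section 5 lists open questions. One longer construction is placed in the Appendix.

## 2 RLT Forms and Roadmap for Bounding the Level

This section defines the quantities to be compared and establishes the easier inequality between them. Throughout, "poly" denotes a quantity bounded by a fixed polynomial in its arguments, independently of $n$ and $C$.

### 2.1 Level-$r$ RLT Forms

We call the facilities *rows* and the locations *columns*, and refer to both as *lines*. The lines are the vertices of $K_{n,n}$, whose perfect matchings are the feasible solutions to P. For disjoint edges $e=(i,j)$ and $e'=(k,\ell)$, let $Q_{ee'}=C_{ijk\ell}+C_{k\ell ij}$. Let $Q_{ee'}=0$ for all other pairs. Write $Q(x,x')=\sum_{e,e'}Q_{ee'}x_ex'_{e'}$, so that $q(x)=Q(x,x)/2$.

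For $r\ge1$, the level-$r$ relaxation has a variable $y_T$ for each matching $T$ with $|T|\le r+1$. We set $y_T=0$ when $T$ is not a matching.

$$\begin{aligned}\text{RLT}_r\text{: minimize}\quad&\sum_ec_ey_{\{e\}}+\sum_{\{e,e'\}}Q_{ee'}y_{\{e,e'\}}\\ \text{subject to}\quad&\sum_{e\ni v}y_{T\cup\{e\}}=y_T\quad\forall\,T\text{ with }|T|\le r,\ \forall\text{ lines }v\text{ not covered by }T,\\&y_\emptyset=1,\quad y\ge0.\end{aligned}\tag{1}$$

Factors $1-x_e$ are unnecessary, as each is a sum of variables on $\boldsymbol X$. Problem $\text{RLT}^+_r$ further requires the matrix $(y_{T\cup T'})$, indexed by matchings of size at most $(r+1)/2$, to be positive semidefinite. It is at least as strong as the Lasserre relaxation of order $\lfloor(r+1)/2\rfloor$.

A relaxation is *exact* if its optimal value equals that of P. Let $\rho=\rho(C)$ be the least $r\ge1$ for which $\text{RLT}_r$ is exact for every $c$. Define $\rho^+$ in the same way from $\text{RLT}_r^+$, so that $\rho^+\le\rho$.

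We use [21, Theorem 4.1]; see [11] for earlier work on the same affine hull. It states that every linear equation in the level-1 variables that holds at all $n!$ assignments is a linear combination of the equations of $\text{RLT}_1$.

### 2.2 Distance from Linearizability

A *cycle* is a vector whose support is a cycle of $K_{n,n}$ and whose nonzero entries alternate between $1$ and $-1$. A *square* is a cycle $S(i,k;j,\ell)=(\mathbf e_i-\mathbf e_k)(\mathbf e_j-\mathbf e_\ell)^T$ with four edges. Cycles are *disjoint* if they share no line. Of two perfect matchings on the same $2u$ lines, one is reached from the other by fewer than $u$ exchanges. Each exchange adds a square that avoids the ends of their common edges.

**Definition 2.1.** *Let $\tau=\tau(C)$ be the least size of a set $L$ of lines for which $q=q_0+q_1$, where $q_0$ is linearizable and each term of $q_1$ contains an edge meeting $L$. An* obstruction *is a pair of disjoint squares $S,S'$ with $Q(S,S')\ne0$. Let $\nu=\nu(C)$ be the greatest number of obstructions no two of which share a line.*

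We first show that small obstructions imply near-linearity.

**Lemma 2.1.** *Let $U$ consist of $u\ge4$ rows and $u$ columns. If $|Q(S,S')|\le\delta$ for all disjoint squares on $U$, then $q$ is within $37u^2\delta$ of an affine function on the perfect matchings of $U$.*

*Proof.* Let $\epsilon=u\delta$ and $S=S(i,k;j,\ell)$. As $x$ ranges over the matchings containing the negative edges of $S$, the increments $q(x+S)-q(x)=Q(S,x)+q(S)$ differ by at most $\epsilon$. Let $I(i,k;j,\ell)$ be their average, taken as $0$ if $i=k$ or $j=\ell$. It changes sign when either pair of indices is interchanged.

Fix distinct columns $j,\ell,h$, and put
$$J(i,k)=I(i,k;j,\ell)+I(i,k;\ell,h)+I(i,k;h,j).$$
Given distinct rows $i,k,m$, fix a matching on the remaining lines. Sum $q$ over its six completions, with positive sign when $(i,k,m)$ is sent to a cyclic shift of $(j,\ell,h)$ and negative sign otherwise. Pairing the completions that differ in rows $i,k$ shows this sum to be within $3\epsilon$ of $J(i,k)$. Likewise, it is within $3\epsilon$ of $J(k,m)$.

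Using a fourth row $s$, apply this comparison along the pairs $(i,k),(k,m),(m,s),(s,k),(k,i)$. Since $J(k,i)=-J(i,k)$, we obtain $|J(i,k)|\le12\epsilon$. The same bound holds with rows and columns interchanged.

Label one row and one column of $U$ by $1$, and let $b_{ij}=I(i,1;j,1)$. Three uses of these bounds give $|I(i,k;j,\ell)-b\cdot S|\le36\epsilon$. Hence each exchange alters $q(x)-b\cdot x$ by at most $37\epsilon$, and the result follows. □

**Lemma 2.2.** *If $n\ge4$, then $\nu\le\tau\le8\nu$.*

*Proof.* If an assignment $x$ contains the negative edges of disjoint squares $S,S'$, then
$$Q(S,S')=q(x+S+S')-q(x+S)-q(x+S')+q(x).$$
Thus $q_0$ contributes nothing to $Q(S,S')$, and every obstruction meets $L$. This gives $\nu\le\tau$.

Now let $L$ be the lines of $\nu$ disjoint obstructions, and let $U$ be the other lines. If $U$ has at most three rows, then $\nu\ge1$ and $\tau\le n\le8\nu$. Otherwise, Lemma 2.1 with $\delta=0$ shows that the instance on $U$ is linearizable. By [21], its quadratic coefficients are those of a combination of the level-1 equations for $U$. The same combination of the corresponding equations for the full instance yields a linearizable $q_0$ that has the coefficients of $q$ on all pairs of edges within $U$. □

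**Theorem 2.3.** *If $C$ is not linearizable, then $\rho\le\tau$.*

*Proof.* By [21], we may replace $q_0$ with an affine function in both P and $\text{RLT}_\tau$, and so assume $q=q_1$. Let $\mathcal T$ consist of the matchings that cover $L$ and whose edges all meet $L$. Let $y$ be feasible. Applying (1) to the uncovered lines of $L$, one at a time, gives
$$y_B=\sum_{T\in\mathcal T}y_{B\cup T}$$
whenever $B$ is empty, a single edge, or a pair containing an edge that meets $L$.

In each term of $q$, choose an edge meeting $L$. For $T\in\mathcal T$, replace the chosen variable by $1$ if its edge lies in $T$, and by $0$ otherwise. The objective becomes a linear function $\psi_T$ that is correct at all assignments containing $T$.

If $y_T>0$, then $x^T_e=y_{T\cup\{e\}}/y_T$ defines a point of $\boldsymbol X$ that is a convex combination of those assignments. If $y_T=0$, then every $y_{T\cup\{e\}}$ is $0$. The objective value of $y$ is therefore $\sum_Ty_T\psi_T(x^T)$, with $\sum_Ty_T=1$. This is at least the optimal value of P. □

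### 2.3 Roadmap for the Lower Bound

From now on, fix $r\ge1$ and let $d=r+1$ and $k=2d+1$.

Let $G$ be a bipartite graph. A *weighting* $\mu$ assigns real numbers summing to $1$ to the perfect matchings $z$ of $G$. Write $\mu[g]=\sum_z\mu(z)g(z)$.

**Definition 2.2.** *A weighting is* admissible *if $\mu[\prod_{e\in T}z_e]\ge0$ whenever $|T|\le d$. It is* strongly admissible *if $\mu[h^2]\ge0$ for every polynomial $h$ of degree at most $d$. A function $g$ is* (strongly) hard *if $\mu[g-\psi]<\min_z(g-\psi)(z)$ for some (strongly) admissible $\mu$ and some affine $\psi$.*

Strong admissibility implies admissibility because a product of binary variables equals its square.

Our task is to find a face of $\boldsymbol X$ on which $q$ is hard, given that $\nu$ exceeds a polynomial in $d$. Section 3.1 reduces this task to a question about a symmetric matrix $A$. Section 3.2 finds one of three patterns in $A$. Section 3.3 supplies the hard functions to which these patterns lead.

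We use three facts about independent, uniformly distributed binary variables. Here $\delta>0$ and $M$ is a positive integer.

- **(F1)** An affine function with a coefficient of magnitude at least $\delta$ has magnitude at least $\delta/2$ with probability at least $1/2$.
- **(F2)** An affine function with $h$ such coefficients has magnitude less than $M\delta$ with probability at most $2M/\sqrt h$ (Erdős [7]).
- **(F3)** Suppose that a multilinear quadratic has $h$ quadratic terms on disjoint pairs of variables, each with a coefficient of magnitude at least $\delta$. Then it has magnitude less than $M\delta$ with probability $O(Mh^{-1/16})$ (Razborov and Viola [19]; see [16, Theorem 1.3]).

## 3 Identification of Hard Faces

The edges needed to build a face carry quadratic costs that we do not control. We begin by finding cycles whose mutual interactions dominate these costs.

### 3.1 Cycles with Dominant Interactions

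**Lemma 3.1.** *Let $p,w,M\ge4$ be integers, and let $\nu$ exceed a suitable $\mathrm{poly}(p,w,M)$. Then there exist disjoint cycles $Y_1,\dots,Y_p$ of length $\mathrm{poly}(p,w,M)$, and a set $W$ of $w$ further rows and $w$ further columns, as follows. Each $Y_i$ has four lines, called its* ports*, that contain the ends of both a positive and a negative edge of $Y_i$. Let $W^+$ consist of $W$ and all ports. Then, for $i\ne j$,*

*(i) $Q(Y_i,Y_j)\ne0$;*

*(ii) $|Q(Y_i,Y_j)|\ge M|Q(Y_i,S)|$ for every square $S$ on $W^+$ disjoint from $Y_i$;*

*(iii) $|Q(Y_i,Y_j)|\ge M|Q(S,S')|$ for all disjoint squares $S,S'$ on $W^+$.*

*Proof.* Let $h$ be an integer to be chosen. For each pair $i<j$, reserve $h$ of the disjoint obstructions, giving one square of each to $i$ and the other to $j$. From the unreserved lines, draw rows and columns independently and uniformly to form $W$ and, for each $i$, two port rows, two port columns, and $h^2$ *sampled* squares.

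For a given $i$, let the edges $(a_1,b_1)$ and $(a_2,b_2)$ be formed from its ports. Let $(a_3,b_3),\dots,(a_s,b_s)$ consist of one negative edge from each of its reserved and sampled squares. Put
$$Y_i=\sum_{t=1}^s(\mathbf e_{a_t}-\mathbf e_{a_{t+1}})\mathbf e_{b_t}^T+\sum_S\xi_SS,$$
where $a_{s+1}=a_1$, the last sum runs over the squares of $i$, and the $\xi_S$ are independent uniform bits. Adding a square replaces one edge by a path with three edges. Hence the $Y_i$ are disjoint cycles if no line is drawn twice, and $(a_1,b_1)$ and $(a_2,b_1)$ have opposite signs. The vectors are defined even when lines repeat, and we estimate probabilities without conditioning on this event.

Condition (i) fails with probability $O(h^{-1/16})$, by (F3) applied to the reserved obstructions.

For (ii), fix four distinct draws that define $S$, none of them a port of $i$. Given $Y_i$, the square $S$ and the sampled squares of $j$ are independent and identically distributed. By symmetry, except with probability $1/h$, at least $h$ of those sampled squares $S''$ have $|Q(Y_i,S'')|\ge|Q(Y_i,S)|$. Now (F2), applied to the bits of $j$, bounds the total probability of failure by $1/h+2M/\sqrt h$.

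For (iii), pair the sampled squares of $i$ with those of $j$. These $h^2$ pairs and $(S,S')$ are independent and identically distributed. The same argument with (F3) gives the bound $1/h+O(Mh^{-1/16})$. Conditions with right side zero hold trivially.

There are at most $3p^2(w+2p)^8$ conditions. For a suitable polynomial $h$, all hold with probability at least $3/4$. Since $n\ge4\nu$ and the number of draws is polynomial, a repeated line has probability at most $1/4$ once $\nu$ exceeds a suitable polynomial. □

Call a symmetric $p\times p$ matrix $A$ *full* if its diagonal is zero and all its other entries are nonzero. Let $\alpha_i=\min_{j\ne i}|A_{ij}|$ and $\alpha_0=\min_i\alpha_i$. By *bundles* we mean nonzero vectors in $\{0,\pm1\}^p$ with pairwise disjoint supports. For bundles, write $A(v,v')=v^TAv'$, and let $\alpha(v)$ be the largest $\alpha_i$ on the support of $v$.

**Lemma 3.2.** *Let $p,w\ge4$ and $0<\kappa<1$, and let $\nu$ exceed a suitable $\mathrm{poly}(p,w,1/\kappa)$. Then there is a full $p\times p$ matrix $A$ with the following property.*

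*Let $G$ be any bipartite graph with a perfect matching and at most $w$ rows. Let $z_1,\dots,z_m$ be the variables of distinct* marked *edges, and let $v_1,\dots,v_m$ be bundles. There is a quadratic polynomial $\eta$ satisfying*
$$|\eta(z)|\le\kappa\max\big(\{\alpha_0\}\cup\{\alpha(v_a):z_a=1\}\big)\tag{2}$$
*at all perfect matchings such that, if*
$$g(z)=\sum_{a<b}A(v_a,v_b)z_az_b+\eta(z)\tag{3}$$
*is hard, then $\rho>r$, and if $g$ is strongly hard, then $\rho^+>r$.*

*If $C$ has integer entries of magnitude at most $\Delta$, then $A$ has integer entries of magnitude at most $\Delta\cdot\mathrm{poly}(p,w,1/\kappa)$.*

*Proof.* Apply Lemma 3.1 with $M=\lceil38(w+p)^2/\kappa\rceil$, and let $A_{ij}=Q(Y_i,Y_j)$ for $i\ne j$. The last assertion follows from the lengths of the cycles.

Place $G$ on $W$, adding isolated edges if necessary. For $i$ in the support of $v_a$, let $e_i$ be a positive edge of $v_{a,i}Y_i$ that joins two ports. Form $\hat G$ by replacing the $a$-th marked edge with an odd path whose second, fourth, and later even-numbered edges are these $e_i$. Form $H$ from $\hat G$ by replacing each $e_i$ with the rest of the cycle $Y_i$, and adding a fixed matching on the unused lines of $K_{n,n}$.

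Each replacement substitutes an odd path for an edge. Hence the perfect matchings $z$ of $G$, $\hat z$ of $\hat G$, and $x(z)$ of $H$ correspond bijectively. Every coordinate of $x(z)$ is $0$, $1$, $z_e$, or $1-z_e$, and every $z_e$ occurs. With $Y(v)=\sum_iv_iY_i$, we have
$$x(z)=\hat z+\sum_az_aY(v_a)+x^0$$
for a constant vector $x^0$. Up to an affine function of $z$, therefore,
$$q(x(z))=\sum_{a<b}A(v_a,v_b)z_az_b+q(\hat z)+\sum_az_aQ\big(Y(v_a),\hat z-\hat z^a\big).$$
Here $z^a$ is a fixed perfect matching using the $a$-th marked edge, and the term is omitted if there is none.

By Lemma 2.1 and (iii), $q(\hat z)$ is within $37(w+p)^2\alpha_0/M$ of an affine function. When $z_a=1$, the matchings $\hat z$ and $\hat z^a$ agree on the $a$-th path. Their difference is then a sum of at most $w+p$ squares on $W^+$ that avoid the cycles in $Y(v_a)$. By (ii), each such cycle $Y_i$ contributes at most $(w+p)\alpha_i/M$. Thus $q(x(z))$ equals (3) up to an affine function, with $\eta$ satisfying (2).

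Suppose that $g$ is hard, with weighting $\mu$. Choose $c$ so that the objective of P at $x(z)$ is $(g-\psi)(z)$ plus a constant, and so that edges outside $H$ are too expensive to use. Let $y_T=\mu[\prod_{e\in T}x_e(z)]$. The equations of (1) hold by linearity. Also $y\ge0$, because $1-z_e$ is a sum of other edge variables of $G$. If $\mu$ is strongly admissible, the semidefinite constraint holds as well. The objective value of $y$ is below the optimal value of P. □

### 3.2 Three Patterns of Interaction

**Definition 3.1.** *Let $A$ be full, and let $m\ge k$.*

- *A* uniform pattern *consists of bundles $v_1,\dots,v_m$ and a number $\gamma\ne0$ such that $\alpha(v_a)\le2m^2|\gamma|$ and $|A(v_a,v_b)-\gamma|\le|\gamma|/m^2$ for $a\ne b$.*
- *A* positive pattern *consists of bundles $v_1,\dots,v_k$ and numbers $\gamma_1\ge\dots\ge\gamma_k>0$ such that $\alpha(v_j)\le\gamma_j$ and $A(v_i,v_j)\ge\gamma_i$ for $i<j$.*
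- *A* layered pattern *consists of bundles $v_{ja}$, $1\le j,a\le k$, and numbers $\gamma_1\ge\dots\ge\gamma_k>0$ such that $\alpha(v_{ja})\le\gamma_j$ and*

$$-\sum_{a\in J}\sum_{b\notin J}A(v_{ja},v_{jb})\ge\gamma_j/4\quad\forall\,j,\ \emptyset\ne J\subsetneq\{1,\dots,k\},\tag{4}$$

$$|A(v_{ia},v_{jb})|\le\gamma_i/(16k^4)\quad\forall\,i<j,\ \forall\,a,b.\tag{5}$$

For an index set $U$, let $\|A\|_U$ be the maximum of $y^TAy'$ over $y,y'\in[-1,1]^U$. The next lemma resembles the critical-index arguments used in [16]. Its last step is the random-sign estimate that also underlies [4].

**Lemma 3.3.** *If a full matrix $A$ has no uniform pattern, then every index set $U$ has a subset $U'$ with $|U\setminus U'|\le192m^{20}$ and $\|A\|_{U'}\le\|A\|_U/2$.*

*Proof.* Let $\epsilon=1/(4m^{10})$. We first show that every $U$ with $|U|\ge2$ has an index $i$ with $\sum_{j\in U}|A_{ij}|>\epsilon\|A\|_U$. Suppose otherwise, and write $N=\|A\|_U$.

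Take maximizing sign vectors $y,y'$. One of $v=(y\pm y')/2$ has $|v^TAv|\ge N/2$. Color the indices independently and uniformly with $m$ colors, and let $v_a$ be the part of $v$ having color $a$. For $a\ne b$, the mean of $A(v_a,v_b)$ is $\gamma=v^TAv/m^2$.

Recoloring $i$ changes $A(v_a,v_b)$ by at most $|(Av_a)_i|+|(Av_b)_i|$. These numbers are each at most $\epsilon N$, and their sum over $U$ is at most $2N$. The Efron–Stein inequality therefore bounds the variance by $\epsilon N^2$. By Chebyshev's inequality, a deviation exceeding $|\gamma|/m^2$ has probability at most $4\epsilon m^8=1/m^2$. Some coloring avoids all such deviations. Since $\alpha_i\le N\le2m^2|\gamma|$ on $U$, this coloring gives a uniform pattern, a contradiction.

Now let $h$ indices of $U$ have $\sum_{j\in U}|A_{ij}|>\epsilon N/2$, and give them random signs $y_i$. The Khintchine and Cauchy–Schwarz inequalities yield
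$$N\ge\mathbb E\sum_{j\in U}\Big|\sum_iy_iA_{ij}\Big|\ge\frac{h\epsilon N/2}{\sqrt{3h}}.$$
Thus $h\le12/\epsilon^2=192m^{20}$. Delete these indices to obtain $U'$. Either $|U'|\le1$ and its norm is zero, or the first part of the proof gives $\epsilon\|A\|_{U'}<\epsilon N/2$. □

**Lemma 3.4.** *For some $p=\mathrm{poly}(m)$, every full $p\times p$ matrix has a uniform, a positive, or a layered pattern.*

*Proof.* Assume that there is no uniform pattern. Set
$$K=256k^2,\quad t=4k(2K+1),\quad B=64k^4t^2,\quad M=k(k^2+3),$$
$$h=(4kMB)^2,\quad s=192m^{20}\lceil2\log_2p\rceil,\quad R=h+2tk+s.$$
Choose a polynomial $p$ with $p>2t(R+1)k^2+2t$.

We perform $k^2$ stages, starting with the set $U$ of all indices. At a stage, select $t$ indices of $U$ having the largest values of $\max_{j\in U}|A_{ij}|$, and let $\gamma$ be the least of these $t$ values. Let $V$ consist of the selected indices, together with one maximizing $j$ for each. Then $t\le|V|\le2t$, and:

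- each $i\in V$ has some $j\in V$ with $|A_{ij}|\ge\gamma$;
- $|A_{ij}|\le\gamma$ for all $i\in U$ and $j\in U\setminus V$.

In particular, $\alpha_i\le\gamma$ throughout $U$.

Call the stage *long* if some index of $V$, its *leader*, has at least $R$ entries of magnitude above $\gamma/B$ in $U\setminus V$. In this case delete $V$ from $U$. Otherwise, call the stage *short*, and delete $V$ along with every $j$ for which $|A_{ij}|>\gamma/B$ for some $i\in V$.

The choice of $p$ keeps $|U|>2t$, and the values $\gamma$ do not increase. There are either $k$ short stages or $k$ consecutive long stages.

**Case 1: $k$ short stages.** We find $k$ bundles satisfying (4) within the set $V$ of each short stage. Condition (5) then follows from $(2t)^2/B=1/(16k^4)$.

Join each $i\in V$ to $K$ other indices $j\in V$ with the largest values of $|A_{ij}|$. The resulting graph has average degree at most $2K$, so Turán's theorem gives an independent set $F$ of size $4k$. For $i\in F$, let $\beta_i=\max_{j\in F}|A_{ij}|$. Row $i$ has $K$ entries of magnitude at least $\beta_i$ in $V\setminus F$, and one of magnitude at least $\gamma$.

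Let $v$ be a uniform binary vector on $V\setminus F$. By (F1) and (F2), each $i\in F$ satisfies
$$|(Av)_i|\ge\max\{\gamma/2,\,2k\beta_i\}$$
with probability at least $1/2-4k/\sqrt K=1/4$. Fix $v$ for which at least $k$ indices do so. Take as bundles $v$ and the unit vectors of $k-1$ of these indices, signed to interact negatively with $v$. In (4), each unit vector on the side not containing $v$ contributes at least $|(Av)_i|-k\beta_i\ge\gamma/4$. We have a layered pattern.

**Case 2: $k$ consecutive long stages.** Let their leaders be $l_1,\dots,l_k$ and their values be $\gamma_1,\dots,\gamma_k$. After the last of them, $\|A\|_U\le p^2\gamma_k$. By Lemma 3.3, we may delete at most $s$ more indices so that $\|A\|_U\le\gamma_k$. Row $l_j$ still has $h$ entries of magnitude above $\gamma_j/B$ in $U$, and none above $\gamma_j$. By (F2) and a union bound, some binary vector $u$ on $U$ has $|(Au)_{l_j}|\ge M\gamma_j$ for all $j$.

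Consider the polytope of decompositions $u=u_1+\dots+u_k$ into nonnegative vectors with $(Au_i)_{l_j}=(Au)_{l_j}/k$ for all $i,j$. It contains $u_i=u/k$. A vertex has at most $|\operatorname{supp}u|+k^2$ nonzero coordinates, so it splits at most $k^2$ indices. Discard those indices. The resulting binary vectors $u_i$ have disjoint supports and satisfy
$$\sigma_j(Au_i)_{l_j}\ge(M/k-k^2)\gamma_j=3\gamma_j,$$
where $\sigma_j$ is the sign of $(Au)_{l_j}$. Put $v_j=\sigma_j\mathbf e_{l_j}+u_j$. For $i<j$,
$$A(v_i,v_j)\ge3\gamma_i+3\gamma_j-|A_{l_il_j}|-\|A\|_U\ge\gamma_i.$$
We have a positive pattern. □

### 3.3 Hard Functions

The first lemma adapts the familiar argument that clique inequalities have high lift-and-project rank (compare [15]).

**Lemma 3.5.** *Let $z^0,\dots,z^k$ be perfect matchings of $G$. Suppose that each $z^j$, $j\ge1$, has an edge $h_j$ lying in none of the others, and that each edge of $z^0$ is absent from at most two of them. Then every nonnegative function $g$ that vanishes exactly at $z^0,\dots,z^k$ is hard.*

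*Proof.* Give weight $1/(k-1)$ to each of $z^1,\dots,z^k$, and weight $-1/(k-1)$ to $z^0$. Since $k>2d$, any $d$ edges of $z^0$ lie together in some other $z^j$. The weighting is therefore admissible. For small $\epsilon>0$, the function $g-\epsilon\sum_jz_{h_j}$ has minimum $-\epsilon$ and weighted value $-\epsilon k/(k-1)$. □

The *cube graph* consists of $k$ disjoint 4-cycles with one marked edge in each. Its perfect matchings correspond to $\{0,1\}^k$.

**Lemma 3.6.** *On the cube graph, every quadratic within $1/(10k^2)$ of $\sum_{a<b}z_az_b$ is strongly hard.*

*Proof.* Up to an affine function, $\sum_{a<b}z_az_b$ equals $\frac12(\sum_az_a-k/2)^2$, whose minimum is $1/8$. For $k=2d+1$, Grigoriev [10] and Laurent [14] give a strongly admissible $\mu$ under which the latter function has value zero.

The perturbation is a combination of at most $k^2$ products $\chi$ of at most two factors $1-2z_a$. Its Fourier coefficients have magnitude at most $1/(10k^2)$. Since $(1\pm\chi)^2=2(1\pm\chi)$, we have $|\mu[\chi]|\le1$. The weighted value of the perturbed function is thus at most $1/10$, which is less than $1/8-1/(10k^2)$. □

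The function $-\sum_{a<b}z_az_b$ is submodular, so it is not hard on the cube graph. The Appendix constructs a different graph for it.

**Lemma 3.7.** *There is a bipartite graph of size $\mathrm{poly}(d)$, with $m\ge4k^2$ marked edges, on which every function within $1$ of $-\sum_{a<b}z_az_b$ is strongly hard.*

## 4 Necessary and Sufficient Condition for Exactness at a Fixed Level

We now combine the three parts of Section 3.

**Theorem 4.1.** *There is an absolute constant $a$ such that, for $n\ge4$, every non-linearizable real array $C$ satisfies*
$$\rho\le\tau\le(2\rho)^a.$$

*Proof.* Theorem 2.3 gives the first inequality. By Lemma 2.2, it remains to show that $\rho>r$ whenever $\nu$ exceeds a suitable polynomial in $r$.

Take $m$ from Lemma 3.7 and $p$ from Lemma 3.4. Let $\kappa=1/(100k^2m^2)$. Let $w$ be the larger of $k^2$ and the number of rows in the graph of Lemma 3.7. The numbers $p$, $w$, and $1/\kappa$ are polynomial in $r$. Lemma 3.2 supplies a matrix $A$, which has one of the three patterns. In each case we choose $G$ so that the function $g$ of (3) is hard.

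*Uniform pattern.* If $\gamma<0$, use the graph of Lemma 3.7. Then $g/|\gamma|$ is within $1/2+2m^2\kappa\le1$ of $-\sum z_az_b$. If $\gamma>0$, use the cube graph and $k$ of the bundles. Then $g/\gamma$ is within $k^2/(2m^2)+2m^2\kappa\le1/(10k^2)$ of $\sum z_az_b$. In both cases $g$ is strongly hard.

For the other two patterns, the marked edges are divided into $k$ *layers*. Let $i(z)$ be the first layer used by $z$, with $i(z)=k$ if none is used. We construct matchings $z^0,\dots,z^k$ as in Lemma 3.5, where $z^0$ uses no marked edge, $z^j$ uses exactly the marked edges of layer $j$, and $h_j$ is one of these edges. We also write $g=g_0+\eta$, up to an affine function, so that
$$g_0(z^j)=0\ \ \forall\,j,\qquad g_0(z)\ge\gamma_{i(z)}/16\ \text{ for all other }z.\tag{6}$$

*Positive pattern.* Use the cube graph, with one marked edge per layer, and let $g_0=\sum_{i<j}A(v_i,v_j)z_iz_j$. Then (6) is immediate.

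*Layered pattern.* Form a digraph whose nodes are the unordered pairs $\{i,j\}$, $1\le i,j\le k$, allowing $i=j$. Its arcs are those of the directed cycles
$$D_j:\ \{j,1\}\to\{j,2\}\to\dots\to\{j,k\}\to\{j,1\}.$$
Each node lies on at most two of these cycles.

Every directed cycle in $D_{i+1}\cup\dots\cup D_k$ meets $D_i$. Indeed, the sum of the two labels increases along all arcs other than the closing arcs, so the cycle uses some arc $\{j,k\}\to\{j,1\}$ with $j>i$. Within this subgraph, the nodes $\{j,1\},\dots,\{j,i\}$ lie only on $D_j$. The cycle must therefore continue to $\{j,i\}$, which is on $D_i$.

To obtain $G$, replace each node by a row and a column joined by an edge. Replace each arc by an edge from the row of its tail to the column of its head. Perfect matchings correspond to unions of node-disjoint directed cycles. Let $z^0$ correspond to the empty union and $z^j$ to $D_j$. Mark the arcs of $D_j$ as layer $j$, with bundles $v_{j1},\dots,v_{jk}$. Put
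$$g_0=-\frac12\sum_j\sum_{a<b}A(v_{ja},v_{jb})(z_{ja}-z_{jb})^2+\sum_{i<j}\sum_{a,b}A(v_{ia},v_{jb})z_{ia}z_{jb}.$$
This function vanishes at every $z^j$. For any other $z$, let $i=i(z)$. If $z$ used all of $D_i$, the preceding paragraph would force $z=z^i$. Hence $z$ uses a nonempty proper part of layer $i$, and (4) and (5) give $g_0(z)\ge\gamma_i/8-\gamma_i/32$. This proves (6).

For both patterns, (2) gives $|\eta(z)|\le\kappa\gamma_{i(z)}$. Define
$$\psi(z)=\eta(z^0)+\sum_jz_{h_j}\big(\eta(z^j)-\eta(z^0)\big).$$
Then $\eta-\psi$ vanishes at every $z^j$, and its magnitude is at most $(2k+2)\kappa\gamma_{i(z)}<\gamma_{i(z)}/16$. Lemma 3.5 applies to $g_0+\eta-\psi$, so $g$ is hard. □

When the coefficients are integers of bounded magnitude, the uniform pattern alone suffices.

**Theorem 4.2.** *There is an absolute constant $a$ such that, for $n\ge4$, every non-linearizable array $C$ with integer entries of magnitude at most $\Delta$ satisfies*
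$$\rho^+\le\tau\le(2\rho^++\log_2\Delta)^a.$$

*Proof.* Keep $m$, $w$, and $\kappa$ from the preceding proof. For any $p$, the matrix of Lemma 3.2 has norm at most $\Delta\cdot\mathrm{poly}(p,r)$. Its entries off the diagonal are nonzero integers, so $\|A\|_U\ge2$ whenever $|U|\ge2$. If it has no uniform pattern, repeated use of Lemma 3.3 gives
$$p\le1+192m^{20}\big\lceil\log_2\big(\Delta\cdot\mathrm{poly}(p,r)\big)\big\rceil.$$
This inequality fails for a suitable $p=\mathrm{poly}(r,\log_2\Delta)$. Hence, once $\nu$ exceeds a polynomial in $r$ and $\log_2\Delta$, there is a uniform pattern. It yields a strongly hard function, and so $\rho^+>r$. Lemma 2.2 and Theorem 2.3 complete the proof. □

The question of Section 1 now has the following answer.

**Corollary 4.3.** *Consider a family of arrays $C$ of sizes $n\ge4$. Some fixed RLT level is exact for every member and every $c$ if and only if $\tau$ is bounded on the family. If the entries are integers of bounded magnitude, the same condition characterizes exactness of a fixed semidefinite level.*

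For symmetric Koopmans–Beckmann costs, the condition can be read from the two matrices. A symmetric matrix $(f_{ik})$ is a *weak sum matrix* if $f_{ik}=u_i+u_k$ for some vector $u$ and all $i\ne k$.

**Corollary 4.4.** *Let $n\ge4$, and let $C_{ijk\ell}=f_{ik}d_{j\ell}$ be non-linearizable, with both matrices symmetric. Let $\tau^*$ be the least number of indices whose deletion makes one of them a weak sum matrix. Then $\rho\le\tau^*\le4(2\rho)^a$.*

*Proof.* A weak sum factor makes the objective linearizable, so $\tau\le\tau^*$. For disjoint squares $S=S(i,i';j,j')$ and $S'=S(k,k';\ell,\ell')$,
$$Q(S,S')=2(f_{ik}-f_{ik'}-f_{i'k}+f_{i'k'})(d_{j\ell}-d_{j\ell'}-d_{j'\ell}+d_{j'\ell'}).$$
If all such differences of $f$ vanish on an index set, then $f$ is a weak sum matrix there. This is trivial for at most two indices. Otherwise, take $u_i=(f_{ik}+f_{ik'}-f_{kk'})/2$, which does not depend on the choice of $k,k'$.

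Each matrix therefore has at least $\tau^*/4$ disjoint quadruples with a nonzero difference. Pairing them gives $\tau^*\le4\nu\le4\tau$, and Theorem 4.1 applies. □

Three remarks follow. First, the inequality $\rho\le\tau$ is attained. Let $q=\sum_{i<j\le s}x_{ii}x_{jj}$, with $s\ge3$ and $n\ge2s$. Then $\tau\le s-1$. On a face where $x_{11},\dots,x_{ss}$ vary independently, give weight $1/(s-1)$ to each unit vector and $-1/(s-1)$ to the origin. This weighting is feasible at level $s-2$. It gives $q-\sum_{i\le s}x_{ii}$ a value below its minimum of $-1$. Hence $\rho=\tau=s-1$.

Second, the theorems detect a limitation that general linear formulations do not share. Let $q=-\sum_{i<j}x_{ii}x_{jj}$. At every assignment,
$$q(x)=\min_{\lambda=0,\dots,n}\Big\{\binom{\lambda+1}2-\lambda\sum_ix_{ii}\Big\}.$$
Problem P thus reduces to $n+1$ linear assignment problems, which combine into one linear program of polynomial size [3]. Nevertheless $\nu=\lfloor n/4\rfloor$, so both hierarchies need level $n^{\Omega(1)}$ to be exact for all $c$.

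Third, Corollary 4.3 determines the scope of the conjecture in [21] for conditions that, like linearizability, leave the linear costs unrestricted. Every such condition certified by a fixed level reduces P to linear assignment problems after a bounded number of lines are assigned. The corollary makes no claim about conditions that also restrict $c$, such as $c=0$.

## 5 Conclusions and Future Research

For $n\ge4$, the RLT level needed to handle a given quadratic cost under all linear costs is determined, up to a polynomial, by its distance $\tau$ from linearizability. In contrast to unconstrained binary programs, favorable signs and sparse interaction graphs do not keep this level bounded unless $\tau$ is bounded. For bounded integer costs, semidefinite constraints reduce the level at most polynomially.

Several questions remain. Our exponent $a$ is large, and we do not know whether $\tau=O(\rho)$. We have not determined exactly which arrays have $\rho=1$. Finally, the positive and layered patterns are shown to defeat only the linear hierarchy, so it is open whether the dependence on $\Delta$ can be removed from Theorem 4.2.

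## 6 Appendix

**Proof of Lemma 3.7.** We construct a network whose circulations project approximately onto a polygon inscribed in a parabola. The idea of realizing polygons through winding numbers on a torus comes from the theory of dimers [9]. Apart from $d$, $k$, and $m$, notation is local to this section.

Let $D=2d$ and $N=32D^2$, and let $t_c=256Dc^2$ for $c=1,\dots,D$. Let $\Pi$ be the convex hull of the integer points $(s,s^2)$ with $|s|\le N$. For each integer $j$ with $|j|<2N$, let $[a_j,b_j]$ be the range of $t-js$ on $\Pi$. Call $t-js-a_j$ and $b_j-t+js$ the *slacks*. Their nonnegativity defines $\Pi$. Each slack vanishes at a vertex and is at least $1$ at $(0,1)$. Also, $t\ge s^2$ on $\Pi$.

**Step 1: An inequality on the polygon.** Let $\Phi=Ph^2$, where $P$ is a product of at most $2D$ slacks and $h(s,t)$ is a real polynomial of degree at most $D$. We claim that
$$\Phi(0,1)\le8(2D+2)^2\sum_{|s|\le N}\Phi(s,s^2)+\sum_{c=1}^D\frac{16D}{t_c^2}\Phi(0,t_c).\tag{7}$$

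Interpolate $h(0,t)$ at $0,t_1,\dots,t_D$, and evaluate at $t=1$. The Lagrange coefficient of the node $0$ lies in $[0,1]$. That of $t_c$ has magnitude at most
$$\frac1{t_c}\prod_{c'\ne c}\frac{c'^2}{|c'^2-c^2|}=\frac{2(D!)^2}{t_c(D-c)!(D+c)!}\le\frac2{t_c}.$$
Hence $h(0,1)^2\le2h(0,0)^2+8D\sum_ch(0,t_c)^2/t_c^2$. Since $t_c\le N^2/(4D)$ and $b_j\ge N^2$, each slack at $(0,t_c)$ is at least $1-1/(4D)$ times its value at $(0,1)$. Thus $P(0,1)\le2P(0,t_c)$, which accounts for the last sum in (7).

It remains to bound $2P(0,1)h(0,0)^2$. Interpolate $h(s,s^2)$ at the $2D+2$ imaginary points $s=\mathrm iy$, where $y$ is odd and $|y|\le2D+1$. At $s=0$, every Lagrange coefficient has magnitude at most
$$\frac{((2D+1)!!)^2}{(2D+2)!!\,(2D)!!}\le1.$$
So $|h(0,0)|\le(2D+2)|h(\mathrm iy,-y^2)|$ for one such $y$.

On the parabola, each slack $\sigma$ has the form $\pm(s-\theta)(s-\theta')$ with $\theta,\theta'$ real. By Cauchy–Schwarz,
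$$\sigma(0,1)=|1+\theta\theta'|\le|\mathrm iy-\theta|\,|\mathrm iy-\theta'|.$$
Therefore $P(0,1)h(0,0)^2\le(2D+2)^2|\Phi(\mathrm iy,-y^2)|$.

Finally, $\Phi(s,s^2)$ has degree at most $8D$. Interpolate it at $s=(2D+1)v$, for integers $|v|\le4D$. All these nodes satisfy $|s|\le N$. At $s=\mathrm iy$, each Lagrange coefficient has magnitude at most
$$\frac{\prod_{c=1}^{4D}(1+c^2)}{(4D+v)!(4D-v)!}\le\prod_{c\ge1}(1+c^{-2})<4.$$
This proves (7).

**Step 2: The network.** On the torus $\mathbb R^2/\mathbb Z^2$ with coordinates $(\xi,\zeta)$, draw the closed curves $\zeta=j\xi$ for $|j|<2N$. They cut one another into $O(N^3)$ segments and cut the torus into polygonal cells. Take the cells as nodes. For each segment $e$, create an arc from the cell below it to the cell above it. Let $j(e)$ be the slope of the segment and $\lambda_e$ its horizontal extent. On each curve, the $\lambda_e$ sum to $1$.

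The vectors $(\lambda_e)$ and $(j(e)\lambda_e)$ are circulations, since the boundary of a cell has zero total displacement. Moreover, for every circulation $f$ there are numbers $s(f)$ and $t(f)$, linear in $f$, with
$$\sum_{e:\,j(e)=j}f_e=t(f)-js(f)\quad\forall\,j.\tag{8}$$
It suffices to verify (8) for a closed walk. Such a walk lifts to a path in the plane with an integer displacement $(s,t)$. Its net number of crossings of curve $j$ is the change in $\zeta-j\xi$, namely $t-js$.

Let $\Lambda$ be a large integer, chosen in Step 4, and let $\beta=12DN^2$. With $j=j(e)$, impose the bounds
$$\underline f_e=\lfloor\Lambda\lambda_ea_j\rfloor-\beta\le f_e\le\lceil\Lambda\lambda_eb_j\rceil+\beta=\overline f_e.\tag{9}$$
Write $n_e=\overline f_e-\underline f_e$ and $u_e=f_e-\underline f_e$.

By flow integrality, there are integer circulations $f'$ and $f''$ within $1$, on each arc, of $(\Lambda\lambda_e)$ and $(\Lambda j(e)\lambda_e)$. For an integer point $\pi=(s,t)\in\Pi$, put $f^\pi=tf'-sf''$. Then
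$$|f^\pi_e-\Lambda\lambda_e(t-j(e)s)|\le2N^2,\tag{10}$$
so $f^\pi$ satisfies (9).

The bipartite graph has $n_e$ *switches* for each arc $e$. A switch is a column adjacent to two private rows, called its head row and its tail row. Each cell has $\sum_{e\text{ leaving}}\overline f_e-\sum_{e\text{ entering}}\underline f_e$ further columns, called *slots*. A head row is adjacent to all slots of the head of its arc, and a tail row to all slots of the tail.

A switch is *on* if its column is matched to its tail row, and *off* otherwise. Its other row is *free* and must be matched to a slot. Counting the free rows at each cell shows that a setting with $u_e$ switches on for each arc extends to a perfect matching exactly when $f=u+\underline f$ is a circulation.

Mark the edges that turn on the switches of curve $0$, and those that turn off the switches of curve $1$. Their number $m$ is at least $2\beta\ge4k^2$. By (8), the sum of the marked variables is $s(f)$ plus a constant. Consequently, up to an affine function,
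$$-\sum_{a<b}z_az_b=\tfrac12F(z),\qquad\text{where }F=\Lambda t(f)-s(f)^2.\tag{11}$$

**Step 3: A strongly admissible weighting.** For an integer point $\pi\in\Pi$, let $\mu_\pi$ be the uniform distribution on the perfect matchings with circulation $f^\pi$. Under $\mu_\pi$, the sets of switches that are on are uniform and independent across arcs, and the free rows are then matched uniformly to the slots.

Let $H(z)$ be a polynomial of degree at most $d$. Writing $(u)_J$ for the falling factorial, we claim that
$$\mu_\pi[H^2]=\sum_JR_J(u)\prod_e(u_e)_{J_e}(n_e-u_e)_{J_e}.\tag{12}$$
Here $J$ ranges over nonnegative integer vectors with $\sum_eJ_e\le D$. Each $R_J$ is independent of $\pi$ and is a sum of squares of polynomials of degree at most $D$.

First fix the switches. For sets $T,T'$ of at most $d$ slot edges whose rows are free, let $\Gamma_{TT'}$ be the probability that the matching contains $T\cup T'$. The matrix $\Gamma$ is positive semidefinite. Any cell-preserving bijection between the free rows of two settings preserves $\Gamma$, and hence its positive semidefinite square root. If $T$ and $T'$ are available in both settings, the bijection can be chosen to fix their rows. Thus $(\Gamma^{1/2})_{TT'}$ does not depend on the setting.

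Write $H=\sum_TH_T\prod_{e\in T}z_e$, where $H_T$ has degree at most $d-|T|$ in the switch variables. Let $\chi_T$, of degree at most $|T|$, indicate that the rows of $T$ are free. The conditional mean of $H^2$ is
$$\sum_T\Big(\chi_T\sum_{T'}(\Gamma^{1/2})_{TT'}\chi_{T'}H_{T'}\Big)^2.$$
This is a sum of squares of polynomials of degree at most $D$ in the switch variables.

We average each square over the switches by Blekherman's decomposition, as presented in [8]. A multilinear polynomial is *harmonic* if the sum of its partial derivatives is zero. For $n_e\ge2D$ binary variables with sum $u_e$, we use two facts from [8].

- A polynomial of degree $D'\le D$ agrees on the binary points with $\sum_iu_e^ih_i$, where $h_i$ is harmonic of degree at most $D'-i$.
- Under the uniform distribution with $u_e$ fixed, homogeneous harmonic polynomials of different degrees are orthogonal. On those of degree $J$, the inner product is a fixed positive definite form multiplied by $(u_e)_J(n_e-u_e)_J$.

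Expand each polynomial in products of orthogonal harmonic basis elements, one for each arc, with coefficients polynomial in $u$. Independence across arcs then gives (12).

Each product in (12) has at most $2D$ linear factors. By (10), each factor is within $3N^2=\beta/(4D)$ of $\Lambda\lambda_e\sigma(\pi)+\beta$, for the corresponding slack $\sigma$. Replacing all factors by these expressions changes (12) by a factor between $1/2$ and $2$. Since $u$ is affine in $\pi$, the result is a nonnegative combination of functions $\Phi$ from Step 1. By (7), the signed measure
$$32(2D+2)^2\sum_{|s|\le N}\mu_{(s,s^2)}+\sum_{c=1}^D\frac{64D}{t_c^2}\mu_{(0,t_c)}-\mu_{(0,1)}$$
is therefore nonnegative on $H^2$. Divide it by its total mass, which is $\mathrm{poly}(d)$, to obtain a strongly admissible weighting $\mu$. This weighting has $\sum_z|\mu(z)|\le2$.

**Step 4: The gap.** In this step, bounds written $\mathrm{poly}(d)$ do not depend on $\Lambda$. By (8) and (10), $F$ is within $\Lambda\,\mathrm{poly}(d)$ of $\Lambda^2(t-s^2)$ on the support of $\mu_{(s,t)}$. Since $\sum_c64D/t_c<1/2$,
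$$\mu[F]\le-\Lambda^2/\mathrm{poly}(d)+\Lambda\,\mathrm{poly}(d).$$

For an arbitrary perfect matching, sum (9) over each curve. Every slack at the point $(s(f),t(f))/\Lambda$ is then at least $-\mathrm{poly}(d)/\Lambda$. Because all slacks are at least $1$ at $(0,1)$, this point lies within $\mathrm{poly}(d)/\Lambda$ of $\Pi$. Hence $\min F\ge-\Lambda\,\mathrm{poly}(d)$.

A sufficiently large $\Lambda$, polynomial in $d$, now gives $\mu[F]\le\min F-8$, and the graph has size $\mathrm{poly}(d)$. If $g$ is within $1$ of $F/2$, then
$$\mu[g]\le\tfrac12\mu[F]+2\le\tfrac12\min F-2<\min g.$$
Together with (11), this proves the lemma. □
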